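# Operator growth limits the energy-entropy hierarchy: tight lower bounds for certified Hamiltonian learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix energy-entropy balance (EEB) inequality gives a hierarchy of semidefinite programs that bound the parameters of a Hamiltonian using expectation values in its Gibbs state. For commuting Hamiltonians a constant level determines the parameters. We ask what information a finite level discards in general. We show that the slack in the inequality is bounded below by the leakage of the perturbing operators out of their span under real time evolution. We then construct Hamiltonians for which every operator sensitive to one parameter grows rapidly. With exact data and at high temperature, the worst-case uncertainty at level $\ell$ turns out to be $e^{-\Theta(\ell)}$ in one dimension, $e^{-\Theta(\sqrt\ell)}$ in two dimensions, and $\ell^{-\Theta(1)}$ on graphs of bounded degree. The hierarchy therefore needs programs of superpolynomial size on the square lattice, and of size exponential in a power of the inverse error on trees, although other methods learn the same instances in polynomial time.

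## 1 Introduction

This paper concerns convex programs that learn the coefficients of a local Hamiltonian from its Gibbs state,
$$h=\sum_{\alpha=1}^m\lambda_\alpha E_\alpha,\qquad \rho=\frac{e^{-h}}{\operatorname{Tr}e^{-h}},\qquad |\lambda_\alpha|\le\beta .$$
Artymowicz, Fawzi, Fawzi and Scalet [AFFS24] gave a semidefinite program for this task whose output is a certified interval for each coefficient. It imposes the matrix EEB inequality on a set of *perturbing operators*. At level $\ell$ these are the Pauli operators supported on connected clusters of at most $\ell$ terms.

If $h$ is commuting, the intervals at a constant level shrink to points as the noise goes to zero [AFFS24, Theorem 6]. For a noncommuting chain, on the other hand, the numerics of [Art24] show an error that levels off. Part of the uncertainty thus comes from the relaxation itself. What property of $h$ causes it, and how large can it be?

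**Overview of the results.** Although the program uses only static data, the cause is dynamical. If a perturbing operator leaks out of the span of the perturbing operators by time $T$, its EEB constraint has a slack of at least $e^{-2\pi T}$ times the leakage. A parameter is left undetermined if all operators sensitive to it leak quickly. This mechanism gives the worst-case accuracy of the hierarchy in three geometries.

**Theorem 1** (Informal version of Theorems 3 and 4). *Fix a sufficiently small $\beta>0$ and suppose all expectation values are known exactly. The worst-case length of the intervals certified at level $\ell$ is*

*i) $e^{-\Theta(\ell)}$ for spin chains,*

*ii) $e^{-\Theta(\sqrt\ell)}$ on the square lattice,*

*iii) $\ell^{-\Theta(1/\beta)}$ when the locality and the degree are bounded by sufficiently large constants.*

Our main contribution is the three lower bounds. They continue to hold if the program may use all operators of Pauli weight at most $\ell$, connected or not. By (ii), accuracy $\varepsilon$ can require $\exp(\Omega(\log^2(1/\varepsilon)))$ perturbing operators. So the polynomial guarantee of [AFFS24] does not extend to noncommuting Hamiltonians in any dimension above one. By (iii), the number can be $\exp(\varepsilon^{-\Omega(1)})$ on general graphs.

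In each example the hidden parameter is the field on a single conserved spin, a simple instance of the chemical potentials considered in [AFFS24]. The examples are designed for the purpose and the constants are large. We make no claim about typical Hamiltonians.

**Related work.** The EEB inequalities go back to Araki and Sewell [AS77]. Their matrix form is due to [FFS23] and was first used for learning in [Art24]. We know of no earlier lower bound on the rate of convergence of this hierarchy. The sample lower bounds of [HKT22] are statistical and say nothing about exact data.

The learning problem itself is tractable. The algorithm of [HKT22] handles our instances with $O(\varepsilon^{-2}\log n)$ samples and in polynomial time. For lattices at any temperature, see [CAN25, Ber26, Yan26]. The sum-of-squares relaxations of the KMS condition in [BLMT24, Nar24] run in polynomial time on all bounded-degree graphs and use operators of weight $O(\log(1/\varepsilon))$. The full KMS and EEB conditions are equivalent, but [AFFS24] remarks that their truncations differ. Part (iii) shows that the weights they require can differ exponentially.

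Our bound on the slack starts from Petz's resolvent method, in the quantitative form of Carlen and Vershynina [CV20]. Remainder terms that integrate over modular time are familiar from data processing [JRSWW18]. The operator growth bounds of [Bou15, Cao21] concern nested commutators of one initial operator. Here we need growth in real time, uniformly over an exponentially large space of initial operators. On trees we obtain it from a positive commutator estimate, in the spirit of [Mou81]. On lattices we use the tree Jordan–Wigner transformation [JKMN20], together with the fact that string operators spread even in free models [LM18]. Measuring thermal operator size through $a\rho^{1/2}$ follows [QS19].

## 2 Framework and main results

We work with $n$ qubits. The terms $E_\alpha$ are distinct non-identity Paulis acting on at most $k$ qubits. Their dual interaction graph $\mathfrak G$ joins terms with overlapping supports and has degree at most $\mathfrak d$. As in [AFFS24], $\mathcal P_{k,\ell}$ is the set of Paulis supported in the union of the supports of at most $\ell$ terms that are connected in $\mathfrak G$.

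The *weight* $|P|$ of a Pauli is the size of its support. We write $\mathcal W_w$ for the span of all Paulis of weight at most $w$, so $\mathcal P_{k,\ell}\subset\mathcal W_{k\ell}$.

Let $\omega(a)=\operatorname{Tr}(\rho a)$ and let $\operatorname{tr}$ be the normalized trace. We use both the GNS and the Hilbert–Schmidt inner products,
$$\langle a|b\rangle=\omega(a^*b),\qquad (a|b)=\operatorname{tr}(a^*b).$$
Their norms are $\|\cdot\|_\omega$ and $\|\cdot\|_2$, and the corresponding adjoints of a superoperator $F$ are $F^\dagger$ and $F^\ddagger$. The superoperator $H=[h,\cdot\,]$ is self-adjoint for both. The modular operator is $\Delta=e^{-H}$, and $a(t)=e^{itH}a$ is the time evolution of $a$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 The slack in the matrix EEB constraint

Let $\mathcal P$ be the span of the perturbing operators. Let $Q$ be the GNS-orthogonal projection onto $\mathcal P$, and regard $\boldsymbol\Delta=Q\Delta Q$ as an operator on $\mathcal P$. With exact data, the constraint on a candidate Hamiltonian $h'$ is [AFFS24, Sections 2.1 and 4.2]
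$$\log\boldsymbol\Delta+QH'Q\succeq0,\qquad H'=[h',\cdot\,].\tag{1}$$
This includes the requirement that $QH'Q$ be self-adjoint. We call such an $h'$ *feasible for $\mathcal P$*. Define the *slack*, and the *leakage* of $a\in\mathcal P$, by
$$\Sigma=\log\boldsymbol\Delta+QHQ,\qquad \eta_a(t)=\|(1-Q)a(t)\|_\omega .$$
The matrix EEB inequality states that $\Sigma\succeq0$. We strengthen it as follows.

**Theorem 2** (Slack from leakage). *For every $h$, every $\mathcal P$ and every $a\in\mathcal P$,*
$$\langle a|\Sigma|a\rangle\ \ge\ \frac\pi2\int_{-\infty}^\infty\frac{\eta_a(t)^2}{\sinh^2(\pi t)}\,dt .$$
*Moreover, $\Sigma a=0$ if and only if $a(t)\in\mathcal P$ for all $t$.*

This explains the special role of commuting Hamiltonians. Their local operators stay strictly local for all time, and so have no slack.

### 2.2 Lower bounds

Our examples have a distinguished qubit $0$, the *probe*, with $[h,Z_0]=0$.

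**Theorem 3** (Lower bounds). *There are absolute constants $\beta_0,w_0,C>0$ with the following property. Let $0<\beta\le\beta_0$ and let $w\ge w_0$ be an integer. In each case below there is a Hamiltonian $h$, with Pauli coefficients of modulus at most $\beta$, such that $h+sZ_0$ is feasible for every $\mathcal P\subset\mathcal W_w$ and every $|s|\le s_0$.*

*i) The terms act on at most three consecutive qubits of a chain, $n\le Cw$, and $s_0=e^{-Cw/\beta}$.*

*ii) The terms act on at most three qubits of a plaquette of $\mathbb Z^2$, $n\le Cw$, and $s_0=e^{-C\sqrt w/\beta}$.*

*iii) The terms satisfy $k,\mathfrak d\le C$, $n\le w^C$, and $s_0=w^{-C/\beta}$.*

The following complement, proved in Appendix A, shows that these rates have the right form.

**Theorem 4** (Sharpness). *Fix $k$ and $\mathfrak d$. There is $c>0$ such that, for sufficiently small $\beta$ and all $\ell\ge\ell_0(k,\mathfrak d,\beta)$, every $h'=\sum\lambda'_\alpha E_\alpha$ that is feasible for $\operatorname{span}\mathcal P_{k,\ell}$ satisfies*
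$$\|\lambda'-\lambda\|_\infty\le\ell^{-c/\beta}.$$
*If balls of radius $R$ in $\mathfrak G$ have $O(R^D)$ vertices, then also $\|\lambda'-\lambda\|_\infty\le e^{-\Omega(\ell^{1/D})}$.*

For $D\ge3$ the worst case thus lies between $e^{-O(\sqrt\ell)}$ and $e^{-\Omega(\ell^{1/D})}$. We have not closed this gap.

### 2.3 Consequences for the algorithms

Algorithm A of [AFFS24] minimizes and maximizes a coefficient subject to a relaxed form of (1). Its matrices have size $r=|\mathcal P_{k,\ell}|$.

**Corollary 1.** *Fix $0<\beta\le\beta_0$ and let $\varepsilon$ be sufficiently small. There is an instance on the square lattice, with $O(\log^2(1/\varepsilon))$ qubits, on which Algorithm A given exact data returns intervals of length at most $\varepsilon$ only if*
$$r\ge\exp\big(c\beta^2\log^2(1/\varepsilon)\big).$$
*There is a bounded-degree instance, with at most $1/\varepsilon$ qubits, on which it does so only if $r\ge\exp(\varepsilon^{-c\beta})$. This holds for every ansatz that contains $Z_0$ and the terms of $h$.*

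*Proof.* In Theorem 3 take the largest $w$ with $s_0\ge\varepsilon$. If $\mathcal P_{k,\ell}\subset\mathcal W_w$, the interval for the coefficient of $Z_0$ contains $[-\varepsilon,\varepsilon]$, whatever the relaxation parameters. Otherwise $\mathcal P_{k,\ell}$ contains a Pauli of weight above $w$. It then contains every Pauli on the same support, so $r\ge4^w$. ∎

Algorithm B of [AFFS24] minimizes the violation $\mu$ of the constraints, and has the same limitation. Each $h+sZ_0$ in Theorem 3 is an optimal solution with $\mu=0$.

## 3 Feasibility proofs

We first prove Theorem 2, and then reduce Theorem 3 to a statement about dynamics. Put $\phi(y)=(1+e^{-y})^{-1}$.

**Lemma 1.** *For $a\in\mathcal P$,*
$$\langle a|\Sigma|a\rangle=\int_{-\infty}^\infty\ \min_{y\,\in\,\phi(H+u)a+\mathcal P}\langle y|1+e^{-u}\Delta|y\rangle\,du.\tag{2}$$

*Proof.* The formula $\log x=\int_0^\infty\big((1+s)^{-1}-(x+s)^{-1}\big)ds$ gives
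$$\Sigma=\int_0^\infty\big(Q(\Delta+s)^{-1}Q-(\boldsymbol\Delta+s)^{-1}\big)\,ds .$$
For $A=\Delta+s$, completing the square gives
$$\min_{x\in\mathcal P}\langle A^{-1}a-x|A|A^{-1}a-x\rangle=\langle a|A^{-1}|a\rangle-\langle a|(\boldsymbol\Delta+s)^{-1}|a\rangle .$$
Substitute $s=e^u$ and use $sA^{-1}=\phi(H+u)$. ∎

**Proof of Theorem 2.** Since $\int_0^\infty\frac{\sin(yt)}{\sinh(\pi t)}dt=\frac12\tanh\frac y2$, we have
$$\phi(H+u)a=\frac a2+\int_0^\infty\frac{e^{iut}a(t)-e^{-iut}a(-t)}{2i\sinh(\pi t)}\,dt.\tag{3}$$
The integrand of (2) is at least $\|(1-Q)\phi(H+u)a\|_\omega^2$. By (3),
$$(1-Q)\phi(H+u)a=\int_{-\infty}^\infty e^{iut}\,\frac{(1-Q)a(t)}{2i\sinh(\pi t)}\,dt .$$
There is no singularity at $t=0$, because $(1-Q)a=0$. Plancherel's theorem now gives the inequality, and with it the "only if" statement. Conversely, if $a(t)\in\mathcal P$ for all $t$, then $\phi(H+u)a\in\mathcal P$ and (2) vanishes. Since $\Sigma\succeq0$, this gives $\Sigma a=0$. ∎

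Call an operator *charged* if it anticommutes with $Z_0$.

**Lemma 2.** *Suppose $[h,Z_0]=0$, and define leakage with respect to $\mathcal W_w$. Suppose that every charged $a\in\mathcal W_w$ with $\|a\|_\omega=1$ satisfies*
$$\int_{-T}^T\eta_a(t)^2\,dt\ge I .$$
*Then $h+sZ_0$ is feasible for every $\mathcal P\subset\mathcal W_w$ whenever $|s|\le\pi Ie^{-2\pi T}$.*

*Proof.* First take $\mathcal P=\mathcal W_w$. Conjugation by $Z_0$ is a GNS-unitary involution that commutes with $H$ and preserves $\mathcal W_w$. Hence $\Sigma$ is block diagonal with respect to its two eigenspaces.

On the charged block, Theorem 2 gives $\Sigma\succeq2\pi Ie^{-2\pi T}$. There $[Z_0,\cdot\,]$ is left multiplication by $2Z_0$, which is self-adjoint with norm $2$. On the other block, $\Sigma\succeq0$ and $[Z_0,\cdot\,]=0$. This proves (1).

By the operator Jensen inequality, the logarithm of a compression dominates the compression of the logarithm. Hence (1) passes to subspaces, as observed in [Art24, Proposition 4]. ∎

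## 4 Operator growth proofs

It remains to construct Hamiltonians under which every charged operator leaves $\mathcal W_w$ quickly.

### 4.1 Proof of Theorem 3 on lattices

The probe will switch one bond of a free-fermion network on and off. A charged operator then evolves with different Hamiltonians on its left and on its right. In a network of length of order $M$, this mismatch forces it to contain of order $M$ fermions. In two dimensions we spread these over $M$ wires, so that their Jordan–Wigner strings have total weight of order $M^2$.

**The model.** Let $M\ge2$ be a power of two and let $p$ be a prime with $3M<p<6M$. We build a rooted tree with layers $1,\dots,p-1$, placing layer $x$ in column $x$ of $\mathbb Z^2$.

For part (i) the tree is a path. For part (ii) it begins with the edge from $(1,0)$ to $(2,0)$. Then, for $j=M/2,M/4,\dots,1$ in turn, every strand splits into two strands, which run diagonally up and down for $j$ steps. They do not meet, since the splitting points are $4j$ apart. From layer $M+1$ onward the strands run horizontally, and we call them *wires*.

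The number of wires is $B=1$ in (i) and $B=M$ in (ii). We write $(x,b)$ for the vertex of wire $b$ in layer $x$. Each vertex carries a qubit. The probe is an extra qubit, placed before the root in (i) and at $(1,1)$ in (ii). Thus $2BM\le n\le6BM$.

Label the edge from a vertex to its first child by $X$, and the edge to its second child, if there is one, by $Y$. Let $S_u$ be the Pauli that acts on each strict ancestor of $u$ by the label of the edge leading toward $u$. The operators $\gamma_u=S_uZ_u$ square to one and anticommute pairwise. Set
$$h=\frac\beta2\sum_{\text{edges }y\to u}J_{yu}\,i\gamma_y\gamma_u .$$
On the first edge we take $J=(1+Z_0)/2$. On the other edges $J_{yu}=1/\sqrt2$ if $y$ has two children, and $J_{yu}=1$ otherwise. Up to sign, $i\gamma_y\gamma_u$ is $Y_yZ_u$ or $X_yZ_u$. So $h$ has the required locality, and $\|h\|\le\beta n$.

Let $N$ be the superoperator $P\mapsto|P|P$. Put $\delta=1/240$ and $T=p/(\beta\delta^3)$, and let $\mathbb E_t$ denote the average over $t\in[-T,T]$.

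**Proposition 1.** *Every charged $\xi$ with $\|\xi\|_2=1$ satisfies $\mathbb E_t\,(\xi(t)|N|\xi(t))\ge c_1n$, where $c_1=1/5000$.*

Call the layers $2M<x\le3M$ *outer*. For an outer vertex $u$ define the superoperator
$$d_u\xi=\tfrac12\gamma_u(\xi-X_u\xi X_u).$$
The Pauli $X_u$ anticommutes with $\gamma_u$ and commutes with every other $\gamma_{u'}$. It follows that the $d_u$ satisfy the canonical anticommutation relations on Hilbert–Schmidt space. Also, $d_u^\ddagger d_u$ projects onto the Paulis that anticommute with $X_u$, so $\sum_ud_u^\ddagger d_u\preceq N$. Define
$$F_x=B^{-1/2}\sum_bd_{(x,b)},\qquad N_F=\sum_{x\text{ outer}}F_x^\ddagger F_x .$$
We show that occupying the modes $F_x$ costs weight, and then that a charged operator must occupy them.

**Lemma 3.** *If $B=1$, then $N_F\preceq N$. If $B=M$ and $\|\xi\|_2=1$, then $(\xi|N_F|\xi)\le7\sqrt{(\xi|N|\xi)}$.*

*Proof.* The first claim is immediate. For the second, write $\bar N=(\xi|N|\xi)$ and
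$$e_{bb'}=\sum_{x\text{ outer}}d_{(x,b)}^\ddagger d_{(x,b')},\qquad K_b=\sum_{b'}e_{bb'},\qquad G_b=K_b-e_{bb}.$$
Then $MN_F=\sum_be_{bb}+\sum_bG_b$. The expectation of the first sum is at most $\min(\bar N,M^2)\le M\sqrt{\bar N}$.

The $e_{bb'}$ form a representation of $\mathfrak{gl}_M$ with $0\preceq e_{bb}\preceq M$. Its highest weights therefore satisfy $M\ge\mu_1\ge\dots\ge\mu_M\ge0$. Let $\tilde e_{ij}$ be the generators in an orthonormal basis of $\mathbb C^M$ whose last vector is uniform, and put $\Omega_l=\sum_{i,j\le l}\tilde e_{ij}\tilde e_{ji}$. Then
$$\sum_b\big(K_b^\ddagger K_b+K_bK_b^\ddagger\big)=M\big(\Omega_M-\Omega_{M-1}+\tilde e_{MM}^2\big).\tag{4}$$

We use two standard facts [GW09]. The Casimir element $\Omega_l$ acts on the irreducible $\mathfrak{gl}_l$-module of highest weight $\mu$ as $\sum_i\mu_i(\mu_i+l+1-2i)$. The highest weights $\mu'$ in the restriction to $\mathfrak{gl}_{l-1}$ satisfy $\mu_i\ge\mu'_i\ge\mu_{i+1}$. Setting $\mu'_M=0$, we get $\sum_i(\mu_i-\mu'_i)\le\mu_1\le M$. So every eigenvalue of $\Omega_M-\Omega_{M-1}$ has the form
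$$\sum_i\mu_i+\sum_i(\mu_i-\mu'_i)(\mu_i+\mu'_i+M-2i)\le4M^2 .$$
Thus (4) is at most $5M^3$, and the triangle inequality gives
$$\Big(\sum_b\big(\|G_b\xi\|_2+\|G_b^\ddagger\xi\|_2\big)^2\Big)^{1/2}\le(\sqrt{10}+2)M^{3/2}\le6M^{3/2}.\tag{5}$$

For a layer $M<y\le2M$, let $o_b$ project onto the Paulis that anticommute with $Z_{(y,b)}$. By averaging, we can choose $y$ so that $\sum_b\|o_b\xi\|_2^2\le\bar N/M$. The string of an outer vertex passes through $(y,b)$ exactly when that vertex lies on wire $b$. Hence $G_b$ anticommutes with $1-2o_b$, that is, $G_b=o_bG_b+G_bo_b$. By Cauchy–Schwarz and (5),
$$\sum_b|(\xi|G_b|\xi)|\le6M^{3/2}\sqrt{\bar N/M}=6M\sqrt{\bar N}.$$
Adding the two contributions proves the lemma. ∎

For an outer vertex $u$, the operator $\chi_u=S_uY_u$ anticommutes with all the $\gamma_{u'}$, and so commutes with $h$.

**Lemma 4.** *Suppose that $\|\xi\|_2=1$ and $Z_0\xi=\xi=-\xi Z_0$. Suppose also that $\chi_u\xi\chi_u=\zeta_u\xi$, with $\zeta_u=\pm1$, for every outer $u$. Then $\mathbb E_t\,(\xi(t)|N_F|\xi(t))\ge M/4$.*

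*Proof.* The hypotheses are preserved by the time evolution. Write $\gamma(f)=\sum_uf_u\gamma_u$, let $f_x$ be the normalized indicator vector of layer $x$, and regard $\zeta$ as a diagonal matrix. Since $X_u=\pm i\gamma_u\chi_u$, we have $d_u\xi=\frac12(\gamma_u\xi-\zeta_u\xi\gamma_u)$. Hence
$$(\xi(t)|N_F|\xi(t))=\frac M2-\frac12\sum_{x\text{ outer}}\operatorname{Re}\big(\gamma(f_x)\xi(t)\,\big|\,\xi(t)\gamma(\zeta f_x)\big).\tag{6}$$

Let $h_\pm$ be $h$ with $Z_0$ replaced by $\pm1$, so that $\xi(t)=e^{ith_+}\xi e^{-ith_-}$. We have $e^{-ith_\pm}\gamma(f)e^{ith_\pm}=\gamma(e^{-i\beta tA_\pm}f)$, where $(A_\pm)_{yu}=-(A_\pm)_{uy}=iJ_{yu}$ on each edge. The bilinear form $\operatorname{Re}(\gamma(f)\xi|\xi\gamma(g))$ on real vectors has norm at most one. So the time average of the sum in (6) is at most the trace norm of
$$W=\mathbb E_t\ e^{-i\beta tA_-}\,\zeta\,\Pi\,e^{i\beta tA_+},\qquad \Pi=\sum_{x\text{ outer}}f_xf_x^{T}.$$
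It suffices to show that this trace norm is at most $M/2$. Conjugation by the diagonal matrix equal to $i^x$ on layer $x$ fixes $\zeta$ and $\Pi$. It turns $A_\pm$ into adjacency matrices with weights $J$, and we work in this basis.

*Invariant subspaces.* On the span of the $f_x$, the matrix $A_+$ acts as the adjacency matrix of a path. Its eigenvectors and eigenvalues there are
$$\psi_j=\sqrt{2/p}\,\sum_x\sin(\pi jx/p)f_x,\qquad \epsilon_j=2\cos(\pi j/p),\qquad 1\le j<p .$$
The matrix $W$ vanishes on the orthogonal complement of this span.

The matrix $A_-$ acts as a path on each of $B$ mutually orthogonal subspaces $V_1,\dots,V_B$. One of them is spanned by $f_2,\dots,f_{p-1}$. Each branching vertex gives another. It is spanned by one vector in each later layer, taking opposite constant values on the two subtrees and vanishing elsewhere. Each $V_l$ has one unit basis vector $f_{x,l}$ in each layer $x>s$, for some $s=s(l)$ with $1\le s\le M$. The eigenvalues of $A_-$ on $V_l$ are $2\cos(\pi j'/(p-s))$ with $1\le j'<p-s$.

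For outer $x$, the vectors $f_{x,l}$ form an orthonormal basis of the layer. The component of $\zeta\Pi\psi_j$ in $V_l$ has squared norm at most
$$\kappa_l=\frac2p\sum_{x\text{ outer}}(f_{x,l}^T\zeta f_x)^2,\qquad\text{and}\qquad\sum_l\kappa_l=\frac{2M}p .$$

*Separation of the spectra.* Fix $l$. Call $j$ *good* if both $j/p$ and $js/p$ are at distance at least $\delta$ from the integers. Since $p$ is prime, at most $4\delta p$ indices are not good. For good $j$ and any $j'$,
$$\Big|\frac jp-\frac{j'}{p-s}\Big|=\frac{|j-j'-js/p|}{p-s}\ge\frac\delta p .$$
Now use $|2\cos\vartheta-2\cos\vartheta'|=4\sin\frac{\vartheta+\vartheta'}2\,|\sin\frac{\vartheta-\vartheta'}2|$. The two sines are at least $\delta$ and $\delta/p$. So $\epsilon_j$ is at distance at least $4\delta^2/p$ from the spectrum of $A_-$ on $V_l$.

For good $j$, time averaging therefore shrinks the component of $\zeta\Pi\psi_j$ in $V_l$ by a factor of at most $p/(4\delta^2\beta T)\le\delta$. Consequently
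$$\sum_j\|W\psi_j\|^2\le\sum_l\kappa_l\,(4\delta p+\delta^2p)\le10\delta M .$$
The rank of $W$ is at most $6M$, so its trace norm is at most $\sqrt{60\delta}\,M=M/2$. ∎

*Proof of Proposition 1.* Decompose the charged operators into joint eigenspaces of left multiplication by $Z_0$ and of conjugation by the $\chi_u$. These spaces are orthogonal and invariant under $H$. They are also invariant under $N$, since multiplying a charged Pauli by $Z_0$ does not change its weight. We may therefore assume that $\xi$ lies in one of them. After replacing $\xi$ by $\xi^*$ if necessary, Lemma 4 applies.

By Lemma 3 and Jensen's inequality, the average weight is at least $M/4$ if $B=1$, and at least $(M/28)^2$ if $B=M$. Both exceed $c_1n$. ∎

**Passing to the Gibbs state.** Given $w$, choose the smallest $M$ for which $w\le c_1n/16$. Then $n\le Cw$. The map
$$\Xi a=ae^{-h/2}/\|e^{-h/2}\|_2$$
is an isometry from GNS space to Hilbert–Schmidt space. It commutes with the time evolution and preserves charged operators.

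Let $a\in\mathcal W_w$ and $j=\lceil c_1n/48\rceil$. In the Taylor expansion of $ae^{-h/2}$, the terms of degree less than $j$ have weight at most $c_1n/8$. The remainder, divided by $\|ae^{-h/2}\|_2\ge e^{-\|h\|/2}\|a\|_2$, has norm at most
$$e^{\|h\|}\frac{\|h\|^j}{j!}\le\Big(\frac{48\beta}{c_1}\,e^{1+48\beta/c_1}\Big)^j\le\sqrt{c_1/8}$$
if $\beta_0$ is small. Since $N\preceq n$, it follows that
$$(\Xi a|N|\Xi a)\le\tfrac14c_1n\,\|a\|_\omega^2\qquad\text{for all }a\in\mathcal W_w.\tag{7}$$

Now let $a\in\mathcal W_w$ be charged, with $\|a\|_\omega=1$. Split $a(t)=Qa(t)+(1-Q)a(t)$. Proposition 1 and (7) give
$$c_1n\le\mathbb E_t\,(\Xi a(t)|N|\Xi a(t))\le\tfrac12c_1n+2n\,\mathbb E_t\,\eta_a(t)^2 .$$
Thus Lemma 2 applies with $I=c_1T/2\ge1$. We have $T\le CM/\beta$, with $M\le Cw$ in case (i) and $M\le C\sqrt w$ in case (ii). This proves parts (i) and (ii) of Theorem 3. ∎

### 4.2 Proof of Theorem 3 on trees

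We now construct an interacting model in which a weighted operator size $\Phi$ obeys $\Phi''\ge\beta^2\Phi$, up to a boundary term. The size then grows exponentially in at least one direction of time. We prove the inequality at infinite temperature as a sum of local inequalities, and transfer these one at a time to the Gibbs state.

The transfer uses a standard high-temperature estimate. For $a=\sum_Pc_PP$ and $s\ge0$, let $\|a\|_{(s)}=\sum_P|c_P|e^{s|P|}$. This norm is submultiplicative and dominates the operator norm.

**Lemma 5.** *Let $h$ be any Hamiltonian as in Section 2. There is $C_0=C_0(k,\mathfrak d)$ such that, for every Pauli $P$,*
$$\|e^{zH}P-P\|_{(1)}\le2(2e)^{|P|}C_0\beta|z|\qquad\text{if }|z|\le1/(2C_0\beta).\tag{8}$$
*Suppose $\beta\le1/(2C_0)$, and let $F$ be a superoperator on $O(1)$ qubits whose norm on Hilbert–Schmidt space is $O(1)$. Then on GNS space $F$ has norm $O(1)$ and $F^\dagger-F^\ddagger$ has norm $O(\beta)$.*

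*Proof.* A Pauli $P$ overlaps at most $(\mathfrak d+1)|P|$ terms, and each commutator adds at most $k$ to its weight. Hence
$$\|H^jP\|_{(1)}\le e^{|P|}\big(2\beta(\mathfrak d+1)e^k\big)^j\prod_{i<j}(|P|+ik)\le(2e)^{|P|}(C_0\beta)^jj!\,.$$
Summing the exponential series gives (8).

The map $F$ is a bounded combination of products of left and right multiplications by Paulis on $O(1)$ qubits. On Hilbert–Schmidt space both kinds are self-adjoint. On GNS space the left multiplications are self-adjoint and unitary. Right multiplication $\mathsf R_b$ by an operator $b$ has GNS norm at most $\|e^{H/2}b\|$, and $\mathsf R_P^\dagger=\mathsf R_{e^{-H}P}$. Both claims now follow from (8). ∎

**The model.** Let $q$ be a large constant, to be fixed below, and let $L=\lceil3q\log w\rceil$. Start from the probe, which has depth $|0|=0$. The terms are indexed by pairs $\alpha=(x,\sigma)$, where $x$ is a qubit of depth $|x|<L$. For the probe we take only $\sigma=Z$, and for the other qubits we take each $\sigma\in\{X,Y,Z\}$. Each term introduces a block $B_\alpha$ of $q$ new qubits, of depth $|x|+1$. Set
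$$g_\alpha=\sigma_x\prod_{y\in B_\alpha}X_y,\qquad h=\beta\sum_\alpha g_\alpha,\qquad H_\alpha=[g_\alpha,\cdot\,].$$
Every qubit lies in at most four terms, and $m\le n\le(3q)^L$. Two distinct overlapping terms share exactly one qubit. Either they are *siblings*, based at the same qubit $x$, or one is a *child* of the other, based at a qubit of its block.

For $x\ne0$ let $\nu_x$ project onto the Paulis that act nontrivially on $x$. Let $\nu_0$ project onto the charged Paulis. With $\theta=1-1/q$ and $\alpha=(x,\sigma)$, define
$$G=\sum_y\theta^{|y|}\nu_y,\qquad u_\alpha=\theta^{|x|+1},\qquad b_\alpha=\sum_{y\in B_\alpha}\nu_y,\qquad T_{\alpha\alpha'}=-[H_\alpha,[H_{\alpha'},G]].$$
The superoperators $\nu_y$, $G$ and $b_\alpha$ are diagonal in the Pauli basis. We write $G(P)$, and so on, for their eigenvalues.

**Lemma 6.** *The following inequalities hold on Hilbert–Schmidt space, where $\alpha=(x,\sigma)$.*

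*i) With $\kappa_0=1$ and $\kappa_x=2$ for $x\ne0$,*
$$\sum_\sigma T_{\alpha\alpha}\succeq8\theta^{|x|+1}\Big(\kappa_x(q-2)\nu_x-q\sum_\sigma b_\alpha\Big).$$

*ii) If $\alpha'$ is a sibling of $\alpha$, then*
$$T_{\alpha\alpha'}+T_{\alpha'\alpha}\succeq-72u_\alpha(\nu_x+b_\alpha+b_{\alpha'}).$$

*iii) If $\alpha'$ is a child of $\alpha$, then*
$$T_{\alpha\alpha'}+T_{\alpha'\alpha}\succeq-180u_\alpha\big(q^{-1/2}(\nu_x+b_\alpha)+q^{1/2}b_{\alpha'}\big).$$

*Proof.* Multiplication by $g_\alpha$ fills every empty site of $B_\alpha$. It may also empty occupied sites of the block and change the site $x$. Hence
$$\big|G(g_\alpha P)-G(P)-qu_\alpha\big|\le u_\alpha\big(2b_\alpha(P)+2\big).\tag{9}$$

Let $s_\alpha\in\{0,1\}$ indicate that $P$ anticommutes with $g_\alpha$, and let $t_\alpha$ indicate that it anticommutes with $\sigma_x$. Then $s_\alpha\ge t_\alpha-b_\alpha(P)$ and $\sum_\sigma t_\alpha=\kappa_x\nu_x(P)$. The Pauli $P$ is an eigenvector of $T_{\alpha\alpha}$, with eigenvalue
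$$8s_\alpha\big(G(g_\alpha P)-G(P)\big)\ge8u_\alpha\big((q-2)t_\alpha-qb_\alpha(P)\big).$$
Summing over $\sigma$ proves (i).

In cases (ii) and (iii), put $\mu=\nu_x+b_\alpha+b_{\alpha'}$. The self-adjoint map $T_{\alpha\alpha'}+T_{\alpha'\alpha}$ sends $P$ to
$$-\big(G(P)-2G(g_{\alpha'}P)+G(g_\alpha g_{\alpha'}P)\big)H_\alpha H_{\alpha'}P\ +\ (\alpha\leftrightarrow\alpha').$$
It is thus a direct sum of $2\times2$ blocks with zero diagonal, on pairs $\{P,P'\}$ with $P'\propto g_\alpha g_{\alpha'}P$. Let $\tau$ be the modulus of the off-diagonal entry.

We have $q|u_\alpha-u_{\alpha'}|\le u_\alpha$, and the two terms share one qubit. So (9) bounds each second difference of $G$ above by $u_\alpha(7+2\mu(P))$. If $\mu(P)=0$, both $H_\alpha$ and $H_{\alpha'}$ annihilate $P$. In all cases, therefore,
$$\tau\le72u_\alpha\,\mu(P),\qquad\text{and by symmetry}\qquad\tau\le72u_\alpha\,\mu(P').$$
Such a block dominates $-\operatorname{diag}(f,f')$ whenever $f,f'\ge0$ and $ff'\ge\tau^2$. This proves (ii).

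For (iii), put $f=q^{-1/2}(\nu_x+b_\alpha)+q^{1/2}b_{\alpha'}$. Every site of $B_{\alpha'}$ is occupied in $P$ or in $P'$, so we may assume that $b_{\alpha'}(P')\ge q/2$. Since $\mu\le3q$,
$$f(P)f(P')\ge q^{-1/2}\mu(P)\cdot\tfrac12q^{3/2}\ge\mu(P)^2/6 .$$
The claim follows because $180^2/6\ge72^2$. ∎

Now add the right-hand sides of Lemma 6. In (i), the total coefficient of $\theta^{|y|}\nu_y$ is at least $8(q-6)$ if $|y|<L$, and equals $-8q$ if $|y|=L$. A given qubit appears $O(1)$ times in (ii). In (iii) it appears at most $12q$ times with the factor $q^{-1/2}$, and at most once with the factor $q^{1/2}$. The sum is therefore at least
$$\big(8(q-6)-O(\sqrt q)\big)G-16q\,\theta^L\sum_y\nu_y,\tag{10}$$
with an absolute implied constant. Fix $q$ so large that the coefficient of $G$ is at least $3$. From now on constants may depend on $q$.

Define the thermal sizes
$$\Phi(a)=\sum_y\theta^{|y|}\|\nu_ya\|_\omega^2,\qquad\Psi(a)=\sum_y\|\nu_ya\|_\omega^2 .$$

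**Proposition 2.** *If $\beta_0$ is sufficiently small, then for every operator $a$,*
$$\frac{d^2}{dt^2}\Phi(a(t))\ge\beta^2\big(2\Phi(a(t))-16q\,\theta^L\,\Psi(a(t))\big).$$

*Proof.* We first prove a transfer principle. Let $S$ be a set of $O(1)$ qubits and put $\nu_S=1-\prod_{y\in S}(1-\nu_y)$. Take $O(1)$ bounded superoperators $F_j,F'_j$ on $S$ with $F_j=F_j\nu_S$ and $F'_j=F'_j\nu_S$. Suppose that $\sum_j\operatorname{Re}(F_ja|F'_ja)\ge0$ for all $a$. We claim that
$$\sum_j\operatorname{Re}\langle F_ja|F'_ja\rangle\ge-C\beta\sum_{y\in S}\|\nu_ya\|_\omega^2.\tag{11}$$

By assumption, the Hilbert–Schmidt self-adjoint part of $\sum_jF_j^\ddagger F'_j$ equals $K^\ddagger K$ for some bounded $K$ acting on $S$. Put $a'=\nu_Sa$. The left side of (11) is unchanged when $a$ is replaced by $a'$. By Lemma 5, each exchange of $\dagger$ for $\ddagger$ costs $O(\beta)$, so that side equals
$$\|Ka'\|_\omega^2+O(\beta)\|a'\|_\omega^2 .$$
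Writing $\nu_S=\sum_y\prod_{y'<y}(1-\nu_{y'})\,\nu_y$ and using Lemma 5 again gives $\|a'\|_\omega\le C\sum_{y\in S}\|\nu_ya\|_\omega$. This proves (11).

Next let $\partial_\alpha F=i[F,H_\alpha]$. Since $H$ is GNS-self-adjoint,
$$\frac{d^2}{dt^2}\Phi(a(t))=\beta^2\sum_{\alpha,\alpha'}\mathfrak t_{\alpha\alpha'}(a(t)),$$
where
$$\mathfrak t_{\alpha\alpha'}(a)=2\operatorname{Re}\sum_y\theta^{|y|}\Big(\langle(\partial_\alpha\nu_y)a|(\partial_{\alpha'}\nu_y)a\rangle+\langle(\partial_\alpha\partial_{\alpha'}\nu_y)a|\nu_ya\rangle\Big).$$
Only overlapping terms $\alpha,\alpha'$, and only qubits $y$ in their supports, contribute. Because $\nu_y^2=\nu_y$, the same expression with the Hilbert–Schmidt inner product equals $(a|T_{\alpha\alpha'}|a)$. Likewise $(a|\nu_y|a)=\|\nu_ya\|_2^2$.

Consider one inequality of Lemma 6, divided by $u_\alpha$, and let $S$ be the union of the supports involved. Each $\nu_y$ and $H_\alpha$ that occurs satisfies $F=F\nu_S$, and hence so do their products. So the inequality meets the hypothesis of (11), and holds for the GNS forms up to the error given there.

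Every qubit belongs to $O(1)$ of these sets, so the errors add up to at most $C\beta\,\Phi(a)$. Choose $\beta_0$ with $C\beta_0\le1$ and use (10). ∎

We also need to know that low weight implies small thermal size.

**Lemma 7.** *If $a\in\mathcal W_w$, then $\Psi(a)\le Cw^2\|a\|_\omega^2$.*

*Proof.* Let $a=\sum c_PP$ have $\|a\|_\omega=1$. We first bound its coefficients. The projection onto the Paulis that agree with $P$ on $\operatorname{supp}P$ is a product of at most $w$ single-qubit superoperators. By Lemma 5 it has GNS norm at most $C^w$. Every Pauli has GNS norm one, so
$$|c_P|\le C^w+\sum_{P'}|c_{P'}|,$$
where $P'$ runs over the Paulis of larger weight that agree with $P$ on its support. Each $P'$ arises from at most $2^w$ Paulis $P$. Thus $A_j=\sum_{|P|\ge j}|c_P|$ satisfies
$$A_j\le(3Cn)^w+2^{w+1}A_{j+1},\qquad A_{w+1}=0 .$$
Since $\log n\le C\log w$, we obtain $\|a\|_{(1)}\le e^wA_0\le e^{Cw^2}$.

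Now $\Psi(a)=\langle a|\mathcal N|a\rangle$ with $\mathcal N=\sum_y\nu_y^\dagger\nu_y\succeq0$. Each $\nu_y^\dagger$ is a combination of the maps $b\mapsto\sigma_y\,b\,(e^{-H}\sigma_y)$ with $\sigma\in\{1,X,Y,Z\}$. By (8), it is bounded in $\|\cdot\|_{(s)}$, uniformly for $0\le s\le1$. For any integer $j\ge1$, the inequality $|P|\le je^{|P|/j}$ then gives
$$\|\mathcal Nb\|_{(s)}\le C\sum_y\|\nu_yb\|_{(s)}\le Cj\,\|b\|_{(s+1/j)} .$$
Iterating $j$ times and applying Jensen's inequality,
$$\Psi(a)^j\le\langle a|\mathcal N^j|a\rangle\le\|\mathcal N^ja\|_{(0)}\le(Cj)^je^{Cw^2}.$$
Take $j=w^2$. ∎

**Completing the proof.** Let $a\in\mathcal W_w$ be charged, with $\|a\|_\omega=1$. Then $\nu_0a(t)=a(t)$, so $\Phi(a(t))\ge1$ for all $t$. Splitting $a(t)=Qa(t)+(1-Q)a(t)$ and using Lemmas 5 and 7, we find a constant $C_2\ge1$ such that
$$\eta_a(t)^2\le1/n\quad\Longrightarrow\quad\Phi(a(t))\le\Psi(a(t))\le C_2w^2.\tag{12}$$

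Put $T=\beta^{-1}\log(2C_2w^2)$, and suppose that $\eta_a(t)^2\le1/n$ throughout $[-T,T]$. Since $\theta^L\le w^{-3}$, we have $16q\,\theta^L\Psi\le1\le\Phi$ on this interval once $w_0$ is large. Proposition 2 gives $\Phi''\ge\beta^2\Phi$, and hence
$$\tfrac12\big(\Phi(a(T))+\Phi(a(-T))\big)\ge\cosh(\beta T)>C_2w^2 .$$
This contradicts (12).

So $\eta_a(t)>n^{-1/2}$ for some $|t|\le T$. The function $\eta_a$ is Lipschitz with constant $2\|h\|\le2n$, which gives
$$\int_{-T}^T\eta_a(t)^2\,dt\ge n^{-5/2}/16 .$$
Finally, $n\le w^C$ and $e^{-2\pi T}=(2C_2w^2)^{-2\pi/\beta}$. Lemma 2 now proves part (iii) of Theorem 3. ∎

## Appendix A. Proof of Theorem 4

Constants here depend on $k$ and $\mathfrak d$. Let $\mathcal P=\operatorname{span}\mathcal P_{k,\ell}$ and let $h'$ be feasible. Put $v=h'-h$ and $\varepsilon=\|\lambda'-\lambda\|_\infty$, and assume $\varepsilon>0$.

**The error is bounded by the slack of a local operator.** We first note that $\omega(P)=O(\beta)$ for every non-identity Pauli $P$. Indeed, let $F$ be conjugation by a single-qubit Pauli that anticommutes with $P$. Lemma 5 gives
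$$-\omega(P)=\langle1|FP\rangle=\langle F^\dagger1|P\rangle=\omega(P)+O(\beta).$$

Choose a term whose coefficient in $v$ has modulus $\varepsilon$, and a single-qubit Pauli $\sigma$ that anticommutes with it. Put $b=[v,\sigma]/\varepsilon$ and $a=\sigma-b$. Then $\|b\|_2\ge2$, $a\in\operatorname{span}\mathcal P_{k,1}$ and $\|a\|_{(0)}\le C$. Since $\sigma$ is Hermitian and $b$ is anti-Hermitian,
$$\operatorname{tr}(a^*[v,a])=-2\varepsilon\|b\|_2^2\le-8\varepsilon .$$
Replacing $\operatorname{tr}$ by $\omega$ changes this by $O(\beta)\varepsilon$. For small $\beta$, the constraint (1) therefore gives $\varepsilon\le\langle a|\Sigma|a\rangle$.

**The slack is small if the operator leaks slowly.** Let $d(t)$ be the operator-norm distance from $a(t)$ to $\mathcal P$. We always have $d(t)\le C\min(1,|t|)$. Suppose that, for some $\tau\ge1$,
$$d(t)\le e^{-\tau}\qquad\text{for }|t|\le\tau.\tag{13}$$
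Then $d(t)\le C|t|^{1/2}e^{-\tau/2}$ on this interval. By (3), $\phi(H+u)a$ is within operator-norm distance $Ce^{-\tau/2}$ of $\mathcal P$. Since $\langle y|\Delta|y\rangle=\omega(yy^*)$, the integrand of (2) is at most $Ce^{|u|-\tau}$.

The choices $y=\phi(H+u)a$ and $y=\phi(H+u)a-a$ bound the same integrand by $e^u\langle a|e^H|a\rangle$ and $e^{-u}\langle a|e^{-H}|a\rangle$ respectively. By (8) it is therefore also at most $Ce^{-|u|}$. Integrating the smaller of the two bounds gives
$$\varepsilon\le Ce^{-\tau/2}.$$
It remains to find a large $\tau$ for which (13) holds.

**Lattices.** By the Lieb–Robinson bound [LR72], evolving $a$ with only the terms within distance $R$ of the chosen term approximates $a(t)$ to within $Ce^{C\beta|t|-R}$. This approximation lies in $\mathcal P$ for some $R=\Omega(\ell^{1/D})$. For small $\beta$ and large $\ell$, (13) holds with $\tau=R/3$.

**General graphs.** We use analytic continuation in time, as in [WA23]. By (8), $e^{izH}a$ has operator norm at most $C$ in the strip $|\operatorname{Im}z|<\kappa$, where $\kappa=1/(2C_0\beta)$. The substitution $z=(4\kappa/\pi)\operatorname{artanh}\zeta$ maps the unit disc onto this strip.

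The $j$th Taylor coefficient in $\zeta$ has norm at most $C$, by Cauchy's estimate. It is a polynomial of degree at most $j$ in $H$ applied to $a$, so it lies in $\mathcal P$ for $j<\ell$. Hence
$$d(t)\le\frac{C|\zeta|^\ell}{1-|\zeta|},\qquad\zeta=\tanh\frac{\pi t}{4\kappa}.$$
For $|t|\le\tau=(\kappa/\pi)\log\ell$ we have $1-|\zeta|\ge\ell^{-1/2}$, and so $d(t)\le C\sqrt\ell\,e^{-\sqrt\ell}$. This gives (13) for large $\ell$, and therefore $\varepsilon\le\ell^{-c/\beta}$. ∎
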